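# The optimal size of additive data summaries for Matérn Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Additive summaries of the data
3. A multiscale summary
4. Error analysis
5. Lower bounds
6. Generalizations and conclusions

A. Small values of nearly polynomial functions
B. Error estimates for sparse Fourier summaries

## Abstract

Equispaced Fourier Gaussian process regression (EFGP) reduces its $N$ data points to a vector of sums and then works with that vector alone. We ask how short such a vector can be. Consider a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, with noise variance $\sigma^2$ and $\kappa=N/\sigma^2\ge1$. Suppose that a sum of continuous functions of the individual observations determines the posterior mean at the data points, for every data set, to a fixed accuracy relative to the norm of the observations. We prove that it must have at least a constant times $\min\{N,\kappa^{d/(2\nu+d/2)}\}$ entries. We attain this size up to a constant when $d=1$, when $d=2$ and $\nu<4$, and when $d\ge3$ and $\nu<d/(d-2)$. The sums used by EFGP need at least a constant times $\min\{N,\kappa^{1/(2\nu)}\}^d$ entries, for every frequency spacing and every way of processing them. For $\nu<1$, Fourier sums at a sparse set of frequencies attain the optimal power of $\kappa$ up to logarithms. The results concern the size of the summary, not running time.

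## 1 Introduction

In Gaussian process (GP) regression one observes

$$y_n=f(x_n)+\epsilon_n,\qquad f\sim\mathcal{GP}(0,k),\qquad \epsilon_n\sim\mathcal N(0,\sigma^2)\ \text{independently},$$

at points $x_1,\dots,x_N\in D=[0,1]^d$, and seeks the posterior mean $\mu$ and variance $s$. The EFGP method of Barnett, Greengard and Rachh [3, 11] sees the data only through the sums

$$v_j=\sum_{n=1}^N e^{2\pi ih\langle j,x_n\rangle},\qquad u_j=\sum_{n=1}^N y_ne^{2\pi ih\langle j,x_n\rangle},\tag{1}$$

with $j$ in the box $I_{2m}=\{-2m,\dots,2m\}^d$. These are the Toeplitz vector and, up to scaling, the right-hand side of its linear system. Such sums are formed in one pass, merged across machines by addition, and corrected by subtraction when observations are withdrawn.

Let $k$ be a Matérn kernel of smoothness $\nu$, and put $\kappa=N/\sigma^2$. In [3, 4] the error of the posterior mean at the data points, divided by $\|y\|$, is bounded by $\kappa$ times the uniform error of the kernel approximation. That error decays like $m^{-2\nu}$, so about $\kappa^{d/(2\nu)}$ sums are used. The $L^2$ error of the kernel decays faster, like $m^{-2\nu-d/2}$, which would suggest $\kappa^{d/(2\nu+d/2)}$ sums. Remark 4.1 of [3] restricts the use of this faster rate to uniformly distributed points.

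Several other methods reduce the data to sums. Examples are Hankel–Toeplitz precision matrices [17] and the sufficient statistics of grid interpolation [18], whose sizes are proportional to that of a full grid. Random features [2, 7] give a guarantee for each fixed data set with high probability. Their Gram matrix is dense, so even a feature count equal to the effective dimension $\kappa^{d/(2\nu+d)}$ of uniform data leaves about $\kappa^{2d/(2\nu+d)}$ sums. Compressive statistical learning [12] also summarizes data by generalized moments, and we borrow from it the idea of decoding by moment matching. We know of no published lower bound for general additive summaries in GP regression.

In this paper we show that the exponent suggested by the $L^2$ rate governs the worst case over all data. For any fixed accuracy we prove the following.

- For all $\nu$ and $d$, every continuous additive summary has at least a constant times $\min\{N,\kappa^{d/(2\nu+d/2)}\}$ entries (Theorem 2).
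- This size is attained up to a constant in the range (5) below, which includes all $\nu<3$ for $d\le3$ (Theorem 1).
- The sums (1) over a box require $m$ to be at least a constant times $\min\{N,\kappa^{1/(2\nu)}\}$, however they are processed (Theorem 3).
- For $\nu<1$, the sums (1) over a sparse set, together with $\|y\|^2$, give the error bound of [3] with the $L^2$ rate in place of the uniform rate, up to logarithms, for all data (Theorem 4).

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $\nu=1/2$ | $1\to2/3$ | $2\to1$ | $3\to6/5$ |
| $\nu=3/2$ | $1/3\to2/7$ | $2/3\to1/2$ | $1\to2/3$ |
| $\nu=5/2$ | $1/5\to2/11$ | $2/5\to1/3$ | $3/5\to6/13$ |

Table 1: *Exponent of $\kappa$ in the number of sums, for an equispaced box of frequencies (left) and for an optimal summary (right). The limits involving $N$ alone are not shown.*

The main step of the construction is a relative error bound for integrals of squares (Proposition 4.1). It implies that two nonnegative measures of bounded mass with the same summary define nearly the same posterior covariance.

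Section 2 sets up the problem. Section 3 constructs the summary and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 treats sparse Fourier sums and lists what remains open. Two proofs are deferred to the appendices.

## 2 Additive summaries of the data

Fix a Matérn kernel with smoothness $\nu>0$ and length scale $\ell$, and let $\tau=\nu+d/2$. Its Fourier transform is a constant multiple of $(2\nu+|2\pi\ell\xi|^2)^{-\tau}$. Its reproducing kernel Hilbert space $H$ is therefore the Sobolev space $H^\tau(\mathbb R^d)$, with an equivalent norm. Positive constants $c,C$ depend only on $d,\nu,\ell$ unless a subscript $\eta$ is shown. We assume $\kappa\ge1$, allow repeated locations, and write $\|\Delta\|$ for the total variation of a measure $\Delta$.

**Definition.** An *additive summary* of size $M\ge1$ is a map

$$(x_n,y_n)_{n=1}^N\longmapsto\sum_{n=1}^N\psi(x_n,y_n),$$

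where $\psi:D\times\mathbb R\to\mathbb R^M$ is continuous. It is *$\eta$-accurate*, for $0<\eta<1$, if some decoder assigns to each value of the sum a function $\tilde\mu$ such that, for every data set,

$$\Big(\sum_{n=1}^N|\tilde\mu(x_n)-\mu(x_n)|^2\Big)^{1/2}\le\eta\|y\|.\tag{2}$$

The decoder is an arbitrary map. Both it and $\psi$ may depend on $k,N,\sigma,\eta$.

This is the error criterion of [3, Theorem 1]. The output $\tilde\mu=0$ satisfies it with $\eta=1$.

It is convenient to encode the data by the measures

$$P=\sigma^{-2}\sum_n\delta_{x_n},\qquad Y=\sigma^{-2}\sum_ny_n\delta_{x_n}.$$

They satisfy $\|P\|=\kappa$ and $\|Y\|\le\sqrt\kappa\,\|y\|/\sigma$. Put $\langle f,g\rangle_*=\langle f,g\rangle_H+\int fg\,dP$. The standard variational description of the posterior is

$$\langle\mu,g\rangle_*=\int g\,dY\quad(g\in H),\qquad s(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_*^2}.\tag{3}$$

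Taking $g=\mu$ gives $\|\mu\|_*\le\|y\|/\sigma$. We also record a consequence of Cauchy–Schwarz:

$$\int_{|\xi|\le1}|\hat g|\le C\|g\|_H,\qquad\int_{2^{j-1}\le|\xi|\le2^j}|\hat g|\le C2^{-j\nu}\|g\|_H\quad(j\ge1).\tag{4}$$

A summary never needs more than $O(N)$ entries. This is known (see [1]), and we include a short argument.

**Proposition 2.1.** *Some additive summary of size at most $2N(d+1)+1$ determines the data up to order.*

*Proof.* The sums of all monomials of degree at most $N$ in $p_n=(x_n,y_n)$ determine the polynomial $\prod_n(t-\langle a,p_n\rangle)$ in $(t,a)$, and hence the data. Call this summary $\Psi$. If its size exceeds $2N(d+1)+1$, the smooth map $(t,X,X')\mapsto t(\Psi(X)-\Psi(X'))$ has an image of measure zero. Projecting along a vector outside that image preserves injectivity and lowers the size by one. Repeat. $\square$

## 3 A multiscale summary

Throughout Sections 3 and 4 we assume

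$$d=1,\qquad\text{or}\qquad d=2,\ \nu<4,\qquad\text{or}\qquad d\ge3,\ \nu<\frac d{d-2}.\tag{5}$$

The summary records exact finite element moments on a mesh of width $1/m$, and compressed moments on finer meshes.

### 3.1 Compressed finite element moments

We use the following standard result of compressed sensing [5], [8, Chapters 6 and 9], which goes back to the width estimates of [10, 15].

**Lemma 1.** *For each integer $F\ge1$ and real $t>0$ there is a real matrix with $F$ columns and at most $Ct\log(e+F/t)$ rows whose null vectors $z$ satisfy*

$$\|z\|_2\le Ct^{-1/2}\sum_{a\notin S}|z_a|\qquad\text{whenever }|S|\le t.$$

For $t<1$ no rows are needed. To *compress* $F$ functions at sparsity $t$ means to form the linear combinations of them given by the rows of this matrix.

We first fix two exponents. If $\nu<1$, take any $\varepsilon\in(0,\nu)$. If $\nu\ge1$, put $J=\lfloor\nu\rfloor$ and choose $q$ and $\varepsilon\in(0,\nu)$ with

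$$q>d+\varepsilon,\qquad q(\nu-1)+\tfrac\varepsilon2<2\nu,\qquad q(1+\tau)>(d+\varepsilon)(2J+\tfrac12).\tag{6}$$

To see that this is possible, it suffices to satisfy (6) with $\varepsilon=0$. For $\nu=1$ any large $q$ works. For $\nu>1$ take $q$ just below $q_0=2\nu/(\nu-1)$, which exceeds $d$ by (5). The last inequality holds at $q_0$ in each case:

- If $d=1$, then $q_0(1+\tau)>2\nu+3$.
- If $d=2$, then $q_0(1+\tau)=2\nu(\nu+2)/(\nu-1)\ge8+4\sqrt3>13$, and $J\le3$.
- If $d\ge3$, then $J\le2$, so $1+\tau\ge2J+\frac12$.

Now let $m\ge1$ be an integer, $0<\theta<1$, and $p=\lceil\tau\rceil$. At level $l\ge0$, divide $D$ into cubes of side $\delta_l=2^{-l}/m$. Let $V_l$ consist of the continuous functions that are polynomials of degree at most $2p$ in each variable on each cube. Its Lagrange basis $\{\phi_a\}$ is indexed by equispaced nodes $a$, of which there are at most $C\delta_l^{-d}$. The $\phi_a$ are uniformly bounded. The support $U_a$ of $\phi_a$ lies within $\delta_l$ of $a$ in each coordinate, and these supports have bounded overlap.

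Let $W$ be the span of the following functions.

1. All of $V_0$.
2. For each $l\ge1$, the compression of the whole basis of $V_l$ at sparsity $m^d2^{-\varepsilon l}$.
3. If $\nu\ge1$, the following local compressions for each $l\ge1$. Set
$$\zeta_l=2^{-(d+\varepsilon)l},\qquad\rho_l=L2^{ql},\qquad r_l=\rho_l\delta_l,\qquad L=C_1\theta^{-1/(1+\tau)}.$$
If $r_l\le1$, group the nodes into *blocks* by a grid of half-open cubes of side $r_l$. Compress the basis functions of each block at sparsity $C_0l\zeta_l\rho_l^d$.

The constants $C_0,C_1\ge1$ are fixed in Section 4.1.

Item 2 contributes at most $Cl\,m^d2^{-\varepsilon l}$ functions at level $l$. In item 3 there are at most $(2/r_l)^d$ blocks, each with at most $C\rho_l^d$ nodes, so it contributes at most $Cl^2m^d2^{-\varepsilon l}$ functions. Hence

$$\dim W\le Cm^d,\tag{7}$$

uniformly in $\theta$.

### 3.2 Decoding

**Algorithm 1 (GP regression by moment matching).**

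1. *For each $w$ in a basis of $W$, store $\sum_nw(x_n)$ and $\sum_ny_nw(x_n)$.*
2. *Find a nonnegative measure $P'$ on $D$ with $\int w\,dP'=\int w\,dP$ for all $w\in W$.*
3. *Find a signed measure $Y'$ on $D$ of least total variation with $\int w\,dY'=\int w\,dY$ for all $w\in W$.*
4. *Define $\tilde\mu$ and $\tilde s$ by (3), with $P',Y'$ in place of $P,Y$.*

Steps 2 and 3 are linear programs over measures that use only the stored sums. They are feasible because $P$ and $Y$ satisfy the constraints. The minimum in step 3 exists by weak-* compactness.

## 4 Error analysis

### 4.1 Moment matching error

For $\nu\ge1$ we need to know that a nearly polynomial function is small only on a thin set. The following lemma, in the spirit of Yomdin [19], is proved in Appendix A.

**Lemma 2.** *For each $J\ge1$ there are $c_*,C>0$, depending only on $d$ and $J$, with the following property. Let $Q$ be a polynomial of degree at most $J$ whose largest nonconstant coefficient has modulus $1$. Suppose $\|G-Q\|_{C^J([-2,2]^d)}\le c_*$ and $0<\zeta\le\frac12$. Then the set*

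$$Z=\{x\in[-1,1]^d:|G(x)|\le c_*\zeta^J\}$$

*can be covered by $C\zeta^{1-d}\log(1/\zeta)$ balls of radius $\zeta$.*

**Proposition 4.1.** *Assume (5). If a signed measure $\Delta$ on $D$ annihilates $W$, then for every $g\in H$,*

$$\Big|\int g\,d\Delta\Big|\le Cm^{-\nu-d/2}\|\Delta\|\,\|g\|_H,\tag{8}$$

$$\Big|\int g^2\,d\Delta\Big|\le\theta\int g^2\,d|\Delta|+\frac C\theta\,m^{-2\nu-d/2}\|\Delta\|\,\|g\|_H^2.\tag{9}$$

*Proof.* Normalize $\|g\|_H=1$, and put

$$E=m^{-2\nu-d/2}\|\Delta\|,\qquad\Gamma=\int g^2\,d|\Delta|.$$

*Step 1: telescoping.* Let $g_l$ be the continuous piecewise polynomial Lagrange interpolant of $g$ at level $l$, of degree $p$ in each variable. By the Bramble–Hilbert lemma, in its fractional form [6] when necessary, its uniform error on a mesh cube is at most $C\delta_l^\nu$ times the $H^\tau$ seminorm of $g$ on that cube. The squares of these seminorms sum to at most $C$.

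For a node $a$ of level $l\ge1$ define

$$b_a=|g-g_l|(a)+|g-g_{l-1}|(a),\qquad z_a=\int\phi_a\,d\Delta,$$

$$\gamma_a=\min_{U_a}|g|,\qquad o_a=|g(a)|-\gamma_a.$$

At each level,

$$\|b\|_2\le C\delta_l^\nu,\qquad\sum_a|z_a|\gamma_a^2\le C\Gamma,\qquad\delta_l^{2\nu}\|z\|_2\le CE\,2^{-(2\nu-\varepsilon/2)l}.\tag{10}$$

The second bound follows from $|z_a|\le C|\Delta|(U_a)$ and bounded overlap. The third follows from item 2, Lemma 1 with $S=\emptyset$, and $\|z\|_1\le C\|\Delta\|$.

Both $g_0$ and $g_0^2$ lie in $V_0\subset W$, and $g_l\to g$ uniformly on $D$. Expanding $g_l-g_{l-1}$ in the basis of $V_l$ gives $|\int g\,d\Delta|\le\sum_l\|z\|_2\|b\|_2$. With (10) this proves (8). Expanding $g_l^2-g_{l-1}^2\in V_l$ in the same way gives

$$\Big|\int g^2\,d\Delta\Big|\le\sum_{l\ge1}\sum_a|z_a|\,b_a\,(b_a+2\gamma_a+2o_a).\tag{11}$$

By (10), the terms with $b_a^2$ sum to at most $CE$. By Cauchy–Schwarz at each level, those with $\gamma_a$ sum to at most $C\sqrt{\Gamma E}\le\theta\Gamma/2+CE/\theta$.

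It remains to bound the terms with $o_a$. If $\nu<1$, then (4) gives $o_a\le C\delta_l^\nu$, so these terms sum to at most $CE$ and the proof is complete. Assume from now on that $\nu\ge1$. Fix a level and drop the subscript $l$ from $\delta,\zeta,\rho,r$. Note that $\rho\ge2$ and $\zeta\rho\ge1$.

*Step 2: flat and steep blocks.* Let $\bar g$ be the part of $g$ with frequencies $|\xi|\le1/\delta$. By (4), $\|g-\bar g\|_\infty\le C\delta^\nu$.

Suppose $r\le1$. On a cube of side $4r$, each derivative of $\bar g$ of order $J$ oscillates by at most

$$C\sum_{1\le2^j\le2/\delta}2^{j(J-\nu)}\min(1,2^jr)\le Cr^{\nu-J}\log\rho.$$

For a block with center $x_0$, let $T$ be the Taylor polynomial of degree $J$ at $0$ of $x\mapsto\bar g(x_0+rx)$. Let $A$ be the largest modulus of its nonconstant coefficients. Then

$$\|\bar g(x_0+r\,\cdot)-T\|_{C^J([-2,2]^d)}\le Cr^\nu\log\rho.\tag{12}$$

Since $\delta^\nu\le r^\nu/\rho$, each node of the block satisfies

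$$o_a\le C(A+r^\nu\log\rho)/\rho.\tag{13}$$

Call the block *steep* if $A>C_2r^\nu\log\rho$, where $C_2$ is a large constant. Otherwise call the block and its nodes *flat*. At flat nodes, (13) gives

$$o_a\le C\delta^\nu\rho^{\nu-1}\log\rho.\tag{14}$$

If $r>1$, call all nodes of the level flat. In this case (4) gives $o_a\le C\delta\log(2/\delta)$, which implies (14) because $\rho>1/\delta$.

By (10), (14) and the second condition in (6), the flat nodes of all levels contribute at most

$$CE\sum_{l\ge1}2^{-(2\nu-\varepsilon/2)l}\rho_l^{\nu-1}\log\rho_l\le CEL^{\nu-1}\log(2L)\le CE/\theta.$$

*Step 3: steep blocks.* For $C_2$ large, (12) allows us to apply Lemma 2 to $G=\bar g(x_0+r\,\cdot)/A$ and $Q=T/A$. Let $S$ be the set of nodes of the block whose rescaled supports meet $Z$. These supports lie in $[-1,1]^d$ and have side at most $2/\rho\le2\zeta$. Therefore

$$|S|\le C\zeta^{1-d}\log(1/\zeta)(\zeta\rho)^d\le C_0l\zeta\rho^d,$$

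which fixes $C_0$.

Every other node of the block has

$$\gamma_a\ge c_*A\zeta^J-C\delta^\nu\ge\tfrac12c_*A\zeta^J,$$

because $\delta^\nu=r^\nu\rho^{-\nu}\le r^\nu\zeta^J$ and $C_2$ is large. Write $R$ for the block and $\Gamma_R=\sum_{a\in R}|z_a|\gamma_a^2$. Item 3 and Lemma 1 give

$$\Big(\sum_{a\in R}z_a^2\Big)^{1/2}\le C(\zeta\rho^d)^{-1/2}\sum_{a\in R\setminus S}|z_a|\le C(\zeta\rho^d)^{-1/2}(A\zeta^J)^{-2}\,\Gamma_R.$$

Using $o_a\le CA/\rho$, $\|b\|_2\le C\delta^\nu$ and $A\ge r^\nu$, we obtain

$$\sum_{a\in R}|z_a|b_ao_a\le C\rho^{-(1+\tau)}\zeta^{-(2J+1/2)}\,\Gamma_R.$$

At each level $\sum_R\Gamma_R\le C\Gamma$. By the third condition in (6), the steep blocks of all levels contribute at most $CL^{-(1+\tau)}\Gamma$ to (11). This is at most $\theta\Gamma/2$ once $C_1$ is large enough. Adding the contributions proves (9). $\square$

### 4.2 Accuracy of the decoded posterior

**Theorem 1.** *Assume (5), $\kappa\ge1$ and $0<\eta<1$. Run Algorithm 1 with $\theta=\eta/8$ and $m=\lceil(C\kappa/\eta^2)^{1/(2\nu+d/2)}\rceil$, where $C$ is sufficiently large. Then for every data set, (2) holds and $|\tilde s(x)-s(x)|\le\eta\,s(x)$ for all $x$. Consequently there is an $\eta$-accurate additive summary of size*

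$$M\le C\min\Big\{N,\ (\kappa/\eta^2)^{\frac d{2\nu+d/2}}\Big\}.$$

*Proof.* Since $W$ contains the constants, $\|P'\|=\kappa$. Apply (9) to $\Delta=P-P'$, for which $|\Delta|\le P+P'$. Let $\|\cdot\|_{*'}$ be the norm defined by $P'$. By the choice of $m$,

$$\big|\|g\|_*^2-\|g\|_{*'}^2\big|\le\theta\big(\|g\|_*^2+\|g\|_{*'}^2\big).$$

The ratio of the squared norms thus lies between $(1-\theta)/(1+\theta)$ and its reciprocal. The claim about $\tilde s$ follows from (3).

Write $\langle f,g\rangle_{*'}=\langle Bf,g\rangle_*$. Then $B$ is self-adjoint and $\|B-I\|\le3\theta$ in the norm $\|\cdot\|_*$. We have $B\tilde\mu=\mu+e$, where $\langle e,g\rangle_*=\int g\,d(Y'-Y)$. Since $\|Y'\|\le\|Y\|$, estimate (8) gives

$$\|e\|_*\le Cm^{-\nu-d/2}\sqrt\kappa\,\|y\|/\sigma\le\theta\|y\|/\sigma.$$

Hence

$$\|\tilde\mu-\mu\|_*=\|B^{-1}(e+(I-B)\mu)\|_*\le\frac{4\theta}{1-3\theta}\frac{\|y\|}\sigma\le\frac{\eta\|y\|}\sigma.$$

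The left side of (2) is at most $\sigma\|\tilde\mu-\mu\|_*$. The size bound follows from (7) and Proposition 2.1. $\square$

## 5 Lower bounds

In this section $\nu>0$ and $d\ge1$ are arbitrary.

### 5.1 Indistinguishable data sets

A summary fails if it cannot distinguish a cluster of points from a hole.

**Lemma 3.** *Let $B=\lceil3/(1-\eta)\rceil$, $a\in D$, $0<r\le\frac14$, and let $n\ge1$ be an integer. Suppose that two lists of locations have the same length, at most $N-n$, and the same sum of $\psi(\cdot,0)$. Suppose that the first contains $a$ at least $B^2n$ times, and that the second has no point at distance less than $r$ from $a$. If $nr^{2\nu}/\sigma^2\ge CB$, with $C$ sufficiently large, then the summary is not $\eta$-accurate.*

*Proof.* Pad both lists to length $N-n$ with a common point at distance at least $r$ from $a$. Give all these points the value $y=0$, and add $n$ copies of $(a,1)$. The two data sets have equal summaries, and $\|y\|=\sqrt n$ in both.

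Let $s_1,s_2$ be the posterior variances at $a$ given only the zero observations, and let $t=n/\sigma^2$. The full posterior means satisfy

$$\mu_i(a)=\frac{ts_i}{1+ts_i}.$$

By (3), $s_1\le\sigma^2/(B^2n)$, so $\mu_1(a)\le B^{-2}$. A smooth bump of height $1$ supported within distance $r$ of $a$ can be chosen with squared $H$ norm at most $Cr^{-2\nu}$. So $s_2\ge cr^{2\nu}$, and $\mu_2(a)\ge1-1/B$.

The decoder returns the same value $\tilde\mu(a)$ for both data sets. Counting the multiplicity of $a$ in (2), accuracy would require

$$|\tilde\mu(a)-\mu_1(a)|\le1/B,\qquad|\tilde\mu(a)-\mu_2(a)|\le\eta.$$

These imply $1-\eta<3/B$, a contradiction. $\square$

Linear algebra supplies relations with real coefficients, whereas data sets have integer multiplicities. The next lemma converts one into the other without error. It uses the Hobby–Rice argument [14] and repeated halving, as in [16]. An *increment* of a curve $\gamma$ is any vector $\gamma(t')-\gamma(t)$.

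**Lemma 4.** *Let $\gamma_1,\dots,\gamma_F:[0,1]\to\mathbb R^M$ be continuous, and let $w_j=\gamma_j(1)-\gamma_j(0)$. For any real $c_j$, the vector $\sum_jc_jw_j$ is a sum of at most $\sum_j|c_j|+F+M$ increments of these curves.*

*Proof.* We first show that if $w$ is a sum of $I$ increments, then $w/2$ is a sum of at most $(I+M)/2$ increments. Translate and join the $I$ arcs into one curve $\gamma$ on $[0,1]$. For $\omega$ in the unit sphere of $\mathbb R^{M+1}$, set $t_i=\omega_1^2+\dots+\omega_i^2$, with $t_0=0$. The map

$$\omega\longmapsto\sum_{i=1}^{M+1}\operatorname{sgn}(\omega_i)\big(\gamma(t_i)-\gamma(t_{i-1})\big)$$

is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. The corresponding cuts divide the arcs into at most $I+M$ pieces. These form two groups, each with sum $w/2$. Take the smaller group.

Reversing curves and removing integer parts reduces the lemma to showing that $F+M$ increments suffice when all $c_j\in[0,1)$. For dyadic rationals, induct on the number of binary digits. Write $2c_j=e_j+c_j'$ with $e_j\in\{0,1\}$ and $c_j'\in[0,1)$. Then $2\sum_jc_jw_j$ is a sum of at most $F+(F+M)$ increments, and halving leaves at most $F+M$. The set of sums of at most $F+M$ increments is compact, so the result extends to real $c_j$. $\square$

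### 5.2 Arbitrary summaries

**Theorem 2.** *For all $\nu>0$, $d\ge1$ and $0<\eta<1$, every $\eta$-accurate additive summary has size*

$$M\ge c_\eta\min\Big\{N,\ \kappa^{\frac d{2\nu+d/2}}\Big\}.$$

*Proof.* Let $B$ be as in Lemma 3. We may assume $M\le N/(8B^2)$. Choose $2M$ cubes of a grid in $D$ of side $\delta\ge cM^{-1/d}$. Let $a_j$ be their centers, let $a_j'=a_j+(\delta/4)e_1$, and put

$$w_j=\psi(a_j,0)-\psi(a_j',0).$$

We use the trace argument familiar from lower bounds for widths and for deterministic frequency estimation (compare [9]). Let $\Pi$ be the orthogonal projector onto $\{c\in\mathbb R^{2M}:\sum_jc_jw_j=0\}$. Its trace is at least $M$, so $\Pi_{ii}\ge\frac12$ for some $i$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the numbers $c_j=-\Pi_{ij}/\Pi_{ii}$ satisfy

$$w_i=\sum_{j\ne i}c_jw_j,\qquad\sum_{j\ne i}c_j^2\le1,\qquad\sum_{j\ne i}|c_j|\le\sqrt{2M}.$$

Let $n=\lfloor N/(8B^2\sqrt M)\rfloor\ge1$. Apply Lemma 4 to the curves traced by $\psi(\cdot,0)$ on the segments from $a_j'$ to $a_j$, for $j\ne i$. It gives points $\xi_b,\xi_b'$ on these segments such that

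$$B^2n\,\psi(a_i,0)+\sum_{b=1}^I\psi(\xi_b,0)=B^2n\,\psi(a_i',0)+\sum_{b=1}^I\psi(\xi_b',0),$$

where $I\le B^2n\sqrt{2M}+3M$.

Our choices ensure $B^2n+I\le N-n$. Every point on the right is at distance at least $\delta/4$ from $a_i$. By Lemma 3, accuracy forces $n\delta^{2\nu}/\sigma^2\le C_\eta$. This says that $\kappa M^{-1/2-2\nu/d}\le C_\eta$. $\square$

### 5.3 Equispaced Fourier summaries

**Theorem 3.** *Let $\nu>0$, $d\ge1$, $h>0$ and $m\ge1$. If the sums (1), for $j\in I_{2m}$, form an $\eta$-accurate summary, then*

$$m\ge c_\eta\min\{N,\kappa^{1/(2\nu)}\},$$

*with $c_\eta$ independent of $h$. The same holds if $\|y\|^2$ is stored as well.*

*Proof.* Let $r=1/(16\pi m)$ and $\gamma(t)=(\cos2\pi hjt)_{j=0}^{2m}$. We claim that every linear combination $T$ of the components of $\gamma$ satisfies

$$|T(0)|\le2\max_{r\le t\le1/2}|T(t)|.\tag{15}$$

If $h\ge4$, the interval $[r,\frac12]$ contains a multiple of the period $1/h$, and (15) is immediate.

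If $h<4$, write $T(t)=Q(\sin^2\pi ht)$ with $\deg Q\le2m$. On $[r,\frac18]$, the function $\sin^2\pi ht$ takes all values in an interval $[z_0,z_1]$ with $z_0\le h^2/(256m^2)$ and $z_1\ge h^2/16$. Let $\|Q\|$ be the maximum of $|Q|$ on $[0,z_1]$. Markov's inequality gives $|Q'|\le8m^2\|Q\|/z_1$ there. Hence $\|Q\|\le\max_{[z_0,z_1]}|Q|+\|Q\|/2$, which proves (15).

By separation and Carathéodory's theorem, (15) implies

$$\gamma(0)=\sum_{j=1}^{2m+2}c_j\gamma(t_j),\qquad t_j\in[r,\tfrac12],\qquad\sum_j|c_j|\le2.$$

The constant component shows that $\sum_jc_j=1$.

We may assume $m\le N/(28B^2)$. Let $n=\lfloor N/(16B^2)\rfloor\ge1$. Apply Lemma 4 to the arcs of $\gamma$ from $\frac12$ to $t_j$. It expresses $B^2n(\gamma(0)-\gamma(\frac12))$ as a sum of at most $2B^2n+4m+3$ increments of $\gamma$ on $[r,\frac12]$.

Let $a$ be the center of $D$, and replace each parameter $t$ in this identity by the two points $a\pm te_1$. That pair contributes $2e^{2\pi ih\langle j,a\rangle}\cos(2\pi hj_1t)$ to $v_j$. We obtain two lists with equal sums $v_j$ and common length at most $6B^2n+8m+6\le N-n$. One contains $a$ at least $B^2n$ times, and the other stays at distance at least $r$ from $a$. Lemma 3 gives $\kappa m^{-2\nu}\le C_\eta$. $\square$

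**Remark 5.1.** For fixed $\sigma$ and $\eta$, and $\nu\ge\frac12$, Theorem 3 matches the grid size in [3, 4] up to a logarithm. No choice of spacing, quadrature weights or solver improves its power of $N$ in the worst case.

## 6 Generalizations and conclusions

For rough kernels, including the Matérn-$\frac12$ kernel used in the experiments of [3], Fourier sums can be kept if the box of frequencies is given up. The following theorem is proved in Appendix B.

**Theorem 4.** *Let $0<\nu<1$, $d\ge1$ and $h=\frac14$. For each integer $m\ge2$ there is a set $\Lambda\subset\mathbb Z^d$ with $|\Lambda|\le Cm^d$ such that the sums (1) for $j\in\Lambda$, together with $\|y\|^2$, determine a function $\tilde\mu$ satisfying, for every data set,*

$$\Big(\sum_n|\tilde\mu(x_n)-\mu(x_n)|^2\Big)^{1/2}\le C\,\frac N{\sigma^2}\,\frac{\log^3m}{m^{2\nu+d/2}}\,\|y\|.$$

Theorems 1 and 2 determine the least size of an additive summary up to a constant, for fixed accuracy and in the range (5). Outside that range we have not matched the lower bound, and we do not claim that the dependence on $\eta$ is optimal.

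The lower bounds apply to summaries that are fixed in advance and must succeed on every data set. They do not cover adaptive compression, or random summaries that may fail with small probability. Our decoders are nonlinear, and we have neither implemented them nor bounded their running time. It remains open whether a summary of optimal size can be formed and decoded at a cost comparable to that of EFGP.

## A Small values of nearly polynomial functions

*Proof of Lemma 2.* We may assume that $Z$ is nonempty. Since $\nabla G$ is bounded, $|G|\le C$ on $[-2,2]^d$. Put $\Phi=\log(|G|+c_*\zeta^J)$. We bound $\int|\nabla\Phi|$ from above, and then from below near each point of $Z$.

At each $x\in[-\frac32,\frac32]^d$, some nonconstant Taylor coefficient of $Q$ has modulus at least $c$. Indeed, bounded translations act on polynomials modulo constants with uniformly bounded inverses. So $|\partial_e^jQ(x)|\ge c$ for some $1\le j\le J$ and some unit vector $e$. Perturbing $e$ gives unit vectors $e_1,\dots,e_d$, with determinant bounded away from zero, each having the same property with a smaller $c$.

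For $c_*$ small, it follows that $\partial_{e_i}^jG\ne0$ throughout a ball of fixed radius about $x$. By Rolle's theorem, $|G|$ has at most $2J$ monotone pieces on each chord of this ball parallel to an $e_i$. The variation of $\Phi$ on the chord is therefore at most $C\log(1/\zeta)$. Integrating over chords, and covering the cube by boundedly many such balls, we get

$$\int_{[-3/2,3/2]^d}|\nabla\Phi|\le C\log(1/\zeta).\tag{16}$$

Now let $x\in Z$, let $U$ be the ball of radius $\zeta/2$ about $x$, and let $T$ be the Taylor polynomial of $G$ at $x$ of degree $J$. Some nonconstant coefficient of $T$ has modulus at least $c$, so $\sup_U|T|\ge c\zeta^J$. The derivatives of $G$ of order $J$ oscillate by at most $2c_*$. Hence, on $U$,

$$|G-T|\le Cc_*\zeta^J,\qquad|\nabla(G-T)|\le Cc_*\zeta^{J-1}.$$

The constants in these three estimates do not depend on $c_*$. Put $A=\sup_U|G|$. For $c_*$ small we have $A\ge16c_*\zeta^J$, and equivalence of norms on polynomials gives $|\nabla G|\le CA/\zeta$ on $U$.

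Since $|G(x)|\le A/16$, each of the sets $\{|G|\le A/8\}$ and $\{|G|\ge A/2\}$ occupies volume at least $c\zeta^d$ in $U$. The values of $\Phi$ on these two sets differ by at least $\log(8/3)$. The $L^1$ Poincaré inequality gives

$$\int_U|\nabla\Phi|\ge c\zeta^{d-1}.$$

By (16), a maximal $\zeta$-separated subset of $Z$ has at most $C\zeta^{1-d}\log(1/\zeta)$ points. The balls of radius $\zeta$ about these points cover $Z$. $\square$

## B Error estimates for sparse Fourier summaries

We work on the torus $(\mathbb R/4\mathbb Z)^d$ with normalized measure, and write $\|\cdot\|_{\pm\tau}$ for its Sobolev norms. We use the following consequence of a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [13]. Given $F\ge2$ characters and an integer $0\le n\le F/2$, one can delete at most $n$ of them so that every linear combination $T$ of the rest satisfies

$$\|T\|_{L^2}\le C\sqrt{F/(n+1)}\,\log^3F\ \|T\|_{L^1}.\tag{17}$$

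For each $l\ge1$, apply this to the box $I_{2^{l+3}m}$ with $n=\lfloor m^d2^{-\nu l}\rfloor$. Let $\Lambda$ be the union of $I_{4m}$ and all the deleted frequencies. Then $|\Lambda|\le Cm^d$. Put $\varepsilon_m=m^{-2\nu-d/2}\log^3m$.

**Lemma 5.** *Let $\nu<1$. Let $\alpha,\beta,\Delta$ be real measures on $D$, and suppose that the Fourier coefficients of $\Delta$ vanish on $\Lambda$. Put $f=k*\alpha$ and $g=k*\beta$. Then*

$$\sup_D|k*\Delta|\le C\varepsilon_m\|\Delta\|,\tag{18}$$

$$\Big|\int fg\,d\Delta\Big|\le C\varepsilon_m\|\Delta\|\Big(\|f\|_H\|g\|_H+\int|g|\,d|\alpha|+\int|f|\,d|\beta|\Big).\tag{19}$$

*Proof.* Take the de la Vallée Poussin mean of $\Delta$ that preserves the coefficients in $I_{2^{l+2}m}$ and has spectrum in $I_{2^{l+3}m}$. Its $L^1$ norm is at most $C\|\Delta\|$, and (17) applies to it. Summing over dyadic shells gives

$$\|\Delta\|_{-\tau}\le C\sum_{l\ge1}(2^lm)^{-\tau}2^{l(d+\nu)/2}(l+\log m)^3\|\Delta\|\le Cm^\nu\varepsilon_m\|\Delta\|.\tag{20}$$

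Let $\chi$ be a smooth even cutoff, equal to $1$ on $[-1,1]^d$ and supported in $(-2,2)^d$. Let $K$ be convolution with the periodization of $k\chi$. For measures on $D$, it agrees on $D$ with convolution by $k$. Since $\hat\chi$ decays rapidly, the symbol $\lambda$ of $K$ inherits from $\hat k$ the bounds

$$|\lambda(j)|\le C(1+|j|)^{-2\tau},\qquad|\lambda(i+j)-\lambda(j)|\le C|i|(1+|j|)^{-2\tau-1}\quad\text{if }|i|_\infty\le\tfrac12|j|_\infty.\tag{21}$$

Call a function *high* if its coefficients vanish on $I_m$. By Cauchy–Schwarz, the coefficients of a high function $\phi$ have $\ell^1$ norm at most $Cm^{-\nu}\|\phi\|_\tau$. With Young's inequality, this gives

$$\|\phi\|_\infty\le Cm^{-\nu}\|\phi\|_\tau,\qquad\|\phi\phi'\|_\tau\le Cm^{-\nu}\|\phi\|_\tau\|\phi'\|_\tau\tag{22}$$

for high $\phi,\phi'$. The function $K\Delta$ is high and $\|K\Delta\|_\tau\le C\|\Delta\|_{-\tau}$. Together with (20), this proves (18).

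For (19), normalize $\|f\|_H=\|g\|_H=1$. Multiplying periodic test functions by a cutoff shows that $\|\alpha\|_{-\tau},\|\beta\|_{-\tau}\le C$. Replace $f,g$ by $K\alpha,K\beta$. This leaves their values on $D$ unchanged, and $\|f\|_\tau,\|g\|_\tau\le C$.

Split $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ have spectrum in $I_m$ and $f_1,g_1$ are high. Since $\Delta$ annihilates $f_0g_0$,

$$\int fg\,d\Delta=\int f_1g_1\,d\Delta+\int fg_0\,d\Delta+\int f_0g\,d\Delta.$$

The first term has modulus at most $Cm^{-\nu}\|\Delta\|_{-\tau}$ by (22). The second equals

$$\int K(g_0\Delta)\,d\alpha=\int g\,K\Delta\,d\alpha-\int g_1K\Delta\,d\alpha+\int\big(K(g_0\Delta)-g_0K\Delta\big)\,d\alpha.$$

By (22), the first two integrals on the right have total modulus at most $Cm^{-\nu}\|\Delta\|_{-\tau}(1+\int|g|\,d|\alpha|)$. For the commutator, (21) and Young's inequality give

$$\|K(g_0\Delta)-g_0K\Delta\|_\tau\le\frac Cm\|\Delta\|_{-\tau}\sum_{i\in I_m}|i|\,|\hat g(i)|\le Cm^{-\nu}\|\Delta\|_{-\tau}.$$

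Here the sum is at most $Cm^{1-\nu}$ by Cauchy–Schwarz, since $\nu<1$. The term $\int f_0g\,d\Delta$ is treated symmetrically. Now (20) proves (19). $\square$

*Proof of Theorem 4.* Let $E=\kappa\varepsilon_m$. If $E$ exceeds a small constant, the output $\tilde\mu=0$ suffices. Otherwise choose any $N$-point data set with the given summary, with measures $P',Y'$, and output its posterior mean $f$.

The case $y=0$ is trivial, so scale the observations of both data sets to have norm $\sigma$. Write $\|\cdot\|_P$ for the norm of $L^2(P)$, and put $\Delta=P-P'$ and $e=\mu-f$. We must show that $\|e\|_P\le CE$, and may assume $\|e\|_P>0$.

Let $g$ be the posterior mean for the locations $x_n$ and the observations $e(x_n)/\|e\|_P$. Three applications of (3) give

$$\|e\|_P=\langle e,g\rangle_*=\int g\,d(Y-Y')-\int fg\,d\Delta.\tag{23}$$

A posterior mean is the convolution of $k$ with the measure that places $\sigma^{-2}$ times each residual at its data point. The vector of residuals is no longer than the vector of observations. Hence $f=k*\alpha$ and $g=k*\beta$, where for every function $\phi$,

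$$\int|\phi|\,d|\alpha|\le\|\phi\|_{P'},\qquad\int|\phi|\,d|\beta|\le\|\phi\|_P.$$

Moreover $\|f\|_H,\|g\|_H,\|g\|_P$ and $\|\mu\|_P$ are all at most $1$.

The first integral in (23) equals $\int k*(Y-Y')\,d\beta$. Since $\|\beta\|\le\sqrt\kappa$ and $\|Y-Y'\|\le2\sqrt\kappa$, its modulus is at most $CE$ by (18).

Applying (19) with both functions equal to $g$ gives $\|g\|_{P'}^2\le1+CE$. Also $\|f\|_P\le1+\|e\|_P$. By (19), the second integral in (23) therefore has modulus at most $CE(1+\|e\|_P)$. Since $E$ is small, we conclude that $\|e\|_P\le CE$. $\square$
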